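# A Lone Holdout and a Sharp Threshold for Learning Generous Tit-for-Tat

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Selfish learners can arrive at cooperation in the iterated prisoner's dilemma. In recent simulations by Wolfe and Plotkin, a population of gradient learners with reactive strategies approaches generous tit-for-tat (GTFT), even though that state is unstable. Along the way every agent adopts maximal reciprocity except one. Here we ask why one agent stays behind, and we show that the population depends on such a *holdout*. For almost every initial condition near GTFT, a population that is ever without a holdout must leave the neighborhood of GTFT. Whether a holdout can be sustained depends on a sharp threshold, $\theta^*=\varepsilon/(1-c/b-\varepsilon)$, where $\varepsilon$ is the error rate and $c/b$ is the cost-to-benefit ratio. If every agent's share of the total learning rate exceeds $\theta^*$, almost every population near GTFT escapes. If some agent's share is below $\theta^*$, an open cone of populations converges to GTFT, at rate $t^{-1/2}$, with that agent as the only holdout. Identical learners can therefore converge to GTFT, but only above a critical population size, which is 499 at the parameters of the simulations. Variation in learning rates lowers this critical size by the ratio of the slowest rate to the mean rate.

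## I. Introduction

Reciprocity can sustain cooperation among self-interested players, but when players make mistakes it has to be tempered by forgiveness. Generous tit-for-tat (GTFT) forgives as much as a reactive strategy can without making defection profitable [1–3]. This makes its stability delicate. GTFT is an equalizer: every co-player earns the same payoff against it [4]. A population at GTFT gives its members no reason to change, and it also gives a member who has changed no first-order reason to come back. Under imitation with mutation, such populations are eventually undermined, and cooperation alternates with defection [5].

Learning may behave differently from imitation. Fujimoto and Kaneko [6] studied two players who learn reactive strategies, possibly at different speeds, and analyzed the linear stability of their fixed points. McAvoy, Mori and Plotkin [7] found that brief encounters in a population can lead selfish gradient learners to good collective outcomes. Most recently, Wolfe and Plotkin [8] let a whole population of reactive players perform gradient ascent simultaneously. Their simulated populations end in defection when learning rates are equal, and approach GTFT when the rates vary. They proved that GTFT is the only stationary distribution on the line of maximal reciprocity. They also proved, under a bound on the step size, that identical learners never recover from a common displacement that lowers their degree of reciprocity. Their evidence for convergence to GTFT is numerical.

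Those simulations contain a curious detail. Of 2500 agents, 2499 settle on the line of maximal reciprocity and one does not. In a continuation of the run with a reduced population, that agent is still off the line after $10^{10}$ further updates [8, Sec. S5]. Is this agent merely late, or does the population need it? And which populations can converge to GTFT at all?

The general theory of gradient play does not answer these questions. Unconstrained gradient play avoids strict saddles from almost every initial condition [9], and unequal learning rates can change which fixed points are stable [10, 11]. These results rest on the spectrum of the Jacobian. At GTFT the Jacobian of the gradient field has rank one, and its only nonzero eigenvalue is unstable for every choice of learning rates. However, GTFT lies on the boundary of the strategy space, and projection onto a boundary can give an unstable point a basin of positive measure, as is known in optimization [12]. The relevant object is the local basin of attraction, in the sense of Podvigina and Ashwin [13, 14].

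We determine when the local basin of GTFT has positive measure, leaving undecided only the case of exact equality in our criterion. We work with the discrete, projected update of [8], and we do not pass to a limit of small errors, large populations, or widely separated learning rates.

## II. Model

### A. Gradient ascent on reactive strategies

We use the model of [8]. A cooperating player pays $c>0$ to give its co-player $b>c$. Agent $i$ cooperates with probability $p_i$ (its *reciprocity*) after the co-player cooperates, and with probability $q_i$ (its *forgiveness*) after the co-player defects. Strategies lie in $[\varepsilon,1-\varepsilon]^2$, where $\varepsilon>0$. Writing $r_i=p_i-q_i$ for the *degree of reciprocity*, the long-run payoff of $i$ against $j$ is

$$\pi_{ij}=\frac{b(q_ir_j+q_j)-c(q_jr_i+q_i)}{1-r_ir_j}.$$

There are $N\ge3$ agents, with fixed learning rates $\eta_i>0$ of mean $\bar\eta$. In each step all agents update at once:

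$$(p_i,q_i)\mapsto\operatorname{Proj}_{[\varepsilon,1-\varepsilon]^2}\Big((p_i,q_i)+\frac{\eta_i}{N}\sum_{j=1}^N\nabla\pi_{ij}\Big).\tag{1}$$

The gradient is taken in the first player's strategy only, including in the self-play term $j=i$.

Put $\alpha=c/b$. We assume throughout that

$$\alpha<1-2\varepsilon,\qquad b\,\bar\eta\,\varepsilon<(1-\alpha)(1-\alpha^2).\tag{2}$$

The first condition places GTFT, $(p^*,q^*)=(1-\varepsilon,\,1-\alpha-\varepsilon)$, in the interior of the *reciprocal line* $p=1-\varepsilon$. The second prevents overshooting along that line. At the parameters of [8], namely $b=1$, $c=1/2$ and $\varepsilon=10^{-3}$, it reads $\bar\eta<375$.

### B. Populations near GTFT

We describe the population by its displacement from GTFT:

$$X=(v_i,w_i)_{i\le N},\qquad v_i=p^*-p_i\ge0,\qquad w_i=q^*-q_i .$$

Let $|X|=\sum_i(|v_i|+|w_i|)$, and let $U_\rho$ be the set of states with $|X|\le\rho$. Agent $i$ is a *holdout* if $v_i>0$. "Almost every" refers to Lebesgue measure on the $2N$-dimensional state space.

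Two GTFT players defect against one another at the rate $d=\varepsilon/(1-\alpha)<1/2$. We also use the coordinates

$$z_i=w_i-v_i=r_i-\alpha,\qquad y_i=v_i+dz_i .$$

Cooperating with agent $i$ pays exactly when $z_i>0$. Against itself, agent $i$ defects at the rate $d+y_i/(1-r_i)$, so $y_i$ measures its excess defection.

Finally, define each agent's *share* of the total learning rate, and the threshold:

$$\theta_i=\frac{\eta_i}{\sum_j\eta_j},\qquad \theta^*=\frac{1-p^*}{q^*}=\frac{\varepsilon}{1-c/b-\varepsilon}=\frac{d}{1-d}.$$

## III. Results

We first show that a population needs a holdout in order to stay near GTFT. We then show that it cannot keep one when $\min_i\theta_i>\theta^*$, and that it can when $\min_i\theta_i<\theta^*$. In the terminology of [14], GTFT is completely unstable in the first case and fragmentarily asymptotically stable in the second.

### A. Necessity of a Holdout

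One might expect the last agent to join the reciprocal line, and the population then to slide along the line to GTFT. This almost never happens.

**Theorem 1.** *For any learning rates satisfying (2), there are $\rho,c_*>0$ with the following property. For almost every initial state, if the trajectory stays in $U_\rho$ forever, then*

$$\sum_i v_i^t\ \ge\ c_*|X^t|\ >\ 0\qquad\text{for every }t\ge0 .$$

The proof is in Sec. S2 of the Supplemental Material. The reason for the result is a correlation. On the reciprocal line $y_j=dz_j$, so the opponents who reward cooperation are also those who defect most. A learner meets them disproportionately after a defection, which is when its forgiveness is used. By the time the incentive to raise forgiveness is exhausted, the incentive on reciprocity is already negative. All agents then leave the line together, and their departure reinforces itself. Only an agent off the line can have $z_jy_j<0$ and cancel this correlation.

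### B. Escape Above the Threshold

A holdout creates a second problem, because it is free to move in both coordinates.

**Theorem 2.** *If $\theta_i>\theta^*$ for every $i$, then there is $\rho>0$ such that almost every trajectory starting in $U_\rho$ leaves $U_\rho$.*

The proof is in Sec. S3. To see where the threshold comes from, let $m=\sum_jz_j$. To first order, every agent moves in the direction $(1-d,d)$ of the $(p,q)$ plane, at a speed proportional to $\eta_i m$. Suppose that $m>0$. All agents raise their forgiveness, which lowers $m$. The holdouts also raise their reciprocity, which raises $m$. With a single holdout $k$, the net change in $m$ is proportional to

$$\Big((1-d)\eta_k-d\sum_j\eta_j\Big)m .$$

The feedback is therefore positive exactly when $\theta_k>\theta^*$. The proof shows that this instability survives any pattern of agents joining and leaving the line.

### C. Convergence Below the Threshold

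Negative feedback controls only one direction, and in the other directions the linearization is neutral. Nevertheless, the same threshold is sufficient.

**Theorem 3.** *Suppose that $\theta_k<\theta^*$. There are $\rho>0$ and a nonempty open cone $\mathcal C$ of states, with vertex at GTFT, such that every trajectory starting in $\mathcal C\cap U_\rho$ converges to GTFT. Moreover:*

*(a) For all $t\ge1$, agent $k$ is the only holdout, and $q_k^t>q^*$.*

*(b) The ratio of $|X^t|$ to $(|X^0|^{-2}+t)^{-1/2}$ lies between two positive constants that do not depend on $t$ or $X^0$.*

*(c) As $t\to\infty$, we have $\sum_jz_j=o(|X^t|)$ and $v_k\sim d\sum_jz_j^2/|z_k|$.*

*(d) If all learning rates equal $\eta$, then*

$$\frac1N\sum_j(r_j^t-\alpha)^2\sim\frac{(1-\alpha^2)^3}{2b\eta\,\theta^*\,t}.$$

The proof, in Sec. S4, follows three timescales. At distance $\delta$ from GTFT, the sum $\sum_jz_j$ relaxes in a time of order one. The correlation $\sum_jz_jy_j$ relaxes in a time of order $\delta^{-1}$. These two balances use up the holdout's two coordinates. Over times of order $\delta^{-2}$, the population then drifts along the set where both sums vanish. This drift turns out to be a gradient descent of the total excess defection $\sum_jy_j$, so on the slowest timescale the selfish learners follow a common objective.

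Because $\mathcal C$ is a cone, it occupies the same fraction of every small neighborhood of GTFT. Suppose the population is displaced to a uniformly random point of $U_s$. Below the threshold, it returns to GTFT without a large excursion with a probability bounded away from zero as $s\to0$. Above the threshold, that probability is zero.

Part (c) can be compared with the long run in [8, Sec. S5]. There the exceptional agent ends at $(0.998994,\,0.502090)$, so that $z_k=-0.003096$. If the compensating excess in $z$ is spread over many agents, then $\sum_jz_j^2\approx z_k^2$, and (c) predicts $v_k\approx d|z_k|=6.2\times10^{-6}$. The reported value is $6\times10^{-6}$. This is a consistency check, since we have not proved that the simulated trajectory belongs to the basin.

### D. Dependence on Population Size and Error Rate

The criterion $\min_i\theta_i<\theta^*$ can be written as a critical population size:

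$$N>N^*=\frac{\eta_{\min}}{\bar\eta}\cdot\frac{1-c/b-\varepsilon}{\varepsilon}.\tag{3}$$

First, local convergence does not require heterogeneity. At the parameters of [8], GTFT attracts an open set of populations of 500 identical learners, whereas almost every nearby population of 498 identical learners escapes. This is compatible with the no-recovery theorem of [8], which concerns populations concentrated at a single strategy.

Second, heterogeneity enters only through the ratio $\eta_{\min}/\bar\eta$, so one slow learner is enough. If that ratio is $1/20$, then 25 agents suffice. The perturbation experiments of [8] use $N=250$. This is below $N^*$ for their equal rates, and above $N^*$ for their variable rates as soon as one agent has a rate below about $0.1$.

Third, $N^*$ diverges as $\varepsilon\to0$. For any fixed population, GTFT is completely unstable once errors are sufficiently rare.

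## IV. Discussion

We have found when a population of gradient learners near GTFT can converge to it. The population needs an agent who stays off the reciprocal line, and it needs some agent to learn slowly compared with the population as a whole. Slowness in this sense can come from a small learning rate or from a large population, and (3) gives the exchange rate between the two.

This role for slow learners differs from the one identified by Wolfe and Plotkin [8]. In their account, slow learners carry high reciprocity through the early collapse of forgiveness. Our results concern the final approach to GTFT, and they also explain its slowness. Along the trajectories of Theorem 3, reducing the distance to GTFT tenfold takes on the order of a hundred times as many steps.

Our results are local. They do not show that a population started uniformly on the square reaches the cone of Theorem 3. Nor do they exclude that a population above the threshold returns toward GTFT after a large excursion. We have not decided the case $\min_i\theta_i=\theta^*$. We have shown that at least one holdout is necessary and that exactly one is sufficient, but not that almost every convergent trajectory ends with exactly one. Finally, the proofs use self-play. Removing it changes each gradient at first order in $|X|$, whereas the drift toward GTFT is of third order, so that model needs a separate analysis.

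---

# Supplemental Material

We write $\delta=|X|$, $V=\sum_iv_i$ and $m=m(X)=\sum_iz_i$. A superscript $+$ denotes the value after one step, and $\Delta$ denotes the increment. Constants in $O(\cdot)$ and $\asymp$ depend only on the parameters of the model. The radius $\rho$ is decreased finitely many times as needed. The general techniques, invariant cones and reduction to a slow manifold, are standard. Because the projected map is not smooth, we prove the required estimates directly.

## S1. Gradients near GTFT

Set

$$\beta=\frac1{1-\alpha^2},\qquad \kappa_i=\frac{b\beta\eta_i}{N},\qquad H=\sum_i\kappa_i .$$

Then (2) says that $d<1/2$ and $dH<1$. Also, $\theta_i-\theta^*$ has the sign of $(1-d)\kappa_i-dH$.

The pairwise gradient is [8]

$$\nabla\pi_{ij}=\frac{bz_j}{(1-r_ir_j)^2}\,\big(q_j+r_jq_i,\ (1-p_j)+r_j(1-p_i)\big).$$

Substitute $q_i=(1-d)(1-r_i)-y_i$ and $1-p_i=d(1-r_i)+y_i$. Near GTFT only the constraint $p_i\le1-\varepsilon$ can be active, so (1) becomes

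$$v_i^+=\max\{v_i-\kappa_iP_i,\,0\},\qquad w_i^+=w_i-\kappa_iQ_i .\tag{S1}$$

Here $P_i=(1-d)A_i-B_i$ and $Q_i=dA_i+B_i$, with

$$A_i=\frac1\beta\sum_j\frac{z_j}{1-r_ir_j},\qquad B_i=\frac1\beta\sum_j\frac{z_j(y_j+r_jy_i)}{(1-r_ir_j)^2}.$$

We say that agent $i$ is *clipped* when $v_i-\kappa_iP_i<0$. Define

$$a_j=1-\alpha\beta z_j,\qquad A=\sum_j\frac{z_j}{a_j},\qquad B=\beta\sum_j\frac{z_jy_j}{a_j^2},\qquad K=\beta^2\sum_jz_j^2 .\tag{S2}$$

Thus $A=m+O(\delta^2)$ and $B=\beta\sum_jz_jy_j+O(\delta^3)$.

**Lemma S1.** *Let $\Gamma=|A|+|B|+\delta^3$. For small $\delta$ we have $|\Delta X|=O(\Gamma)$, and*

$$\begin{aligned}P_i&=(1-d)(A+Kz_i)-(B+Ky_i)+O(\delta\Gamma),\\ Q_i&=d(A+Kz_i)+(B+Ky_i)+O(\delta\Gamma),\end{aligned}\tag{S3}$$

$$\begin{aligned}\Delta A&=\sum_j\Delta z_j+O(\delta\Gamma),\\ \Delta B&=\beta\sum_j(y_j\Delta z_j+z_j\Delta y_j)+O(\delta^2\Gamma+\Gamma^2).\end{aligned}\tag{S4}$$

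*Proof.* Let $\zeta_j=z_j/a_j$. Direct expansion gives $\beta(1-r_ir_j)=a_ia_j(1-\beta^2\zeta_i\zeta_j)$ and $r_j/a_j=\alpha+\beta\zeta_j$. Hence

$$A_i=\frac1{a_i}\sum_j\frac{\zeta_j}{1-\beta^2\zeta_i\zeta_j}=\frac{A+Kz_i+O(\delta^4)}{a_i},$$

$$B_i=\frac\beta{a_i^2}\sum_j\frac{\zeta_j\,[\,y_j/a_j+(\alpha+\beta\zeta_j)y_i\,]}{(1-\beta^2\zeta_i\zeta_j)^2}=\frac{B+\alpha\beta y_iA+Ky_i+O(\delta^4)}{a_i^2}.$$

This proves (S3), and the bound on $|\Delta X|$ follows. Since $\Gamma=O(\delta)$, Taylor's formula applied to (S2) gives (S4). $\square$

In particular, the update before clipping is a rational map of the form

$$X\mapsto X-m(X)\,\mathbf e+O(\delta^2),\tag{S5}$$

where $\mathbf e$ has components $v_i=(1-d)\kappa_i$ and $w_i=d\kappa_i$. The remainder has derivative $O(\delta)$.

We will use the following observation twice. Fix $M\ge1$ and $c'>0$. For $\rho$ small and $X\in U_\rho$,

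$$|A|>M\delta^2\ \text{ and }\ |A^+|\ge(1+c')|A|\quad\Longrightarrow\quad|A^+|>M(\delta^+)^2 .\tag{S6}$$

Indeed, in this case $|\Delta X|=O(|A|)$, so that $M(\delta^+)^2\le|A|\,(1+O(M\rho))$.

## S2. Proof of Theorem 1: a holdout is necessary

Call a state *trapped* if its whole trajectory lies in $U_\rho$. Steps 1 and 2 prove two inequalities for trapped states. Steps 3 and 4 show that trapped trajectories which lose their holdouts are exceptional.

**Step 1: there is $M$ such that every trapped state has $A\ge-M\delta^2$.** Suppose that $A<-M\delta^2$. By (S3), $P_i=(1-d)A+O(\delta^2)$ and $Q_i=dA+O(\delta^2)$. For $M$ large every $P_i$ is negative, so no agent is clipped. By (S4),

$$\Delta A=(1-2d)HA+O(\delta^2)\le\tfrac12(1-2d)HA .$$

By (S6), the hypothesis holds again at the next step. Then $|A|$ grows geometrically forever, which is impossible in $U_\rho$.

**Step 2: there is $c_0>0$ such that every trapped state has $V+A\ge c_0\delta$.** Suppose that a trapped state $X^0$, of size $\delta_0>0$, has $V+A<c_0\delta_0$. By Step 1 it has $V<2c_0\delta_0$ when $\rho$ is small.

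Any state with $V=0$ satisfies $\sum_jz_jy_j=d\sum_jw_j^2\ge d\delta^2/N$. Hence there are constants $c_1\in(0,1/2)$ and $c_2>0$ such that, for every $c_0\le c_1$,

$$B\ge c_2\delta_0^2\quad\text{on the ball }\ \mathcal D=\{|X-X^0|\le c_1\delta_0\}.$$

As long as the state is in $\mathcal D$ and $A\ge0$, Lemma S1 gives $|\Delta X|=O(A+\delta_0^2)$. Because $v_j+z_j=w_j$ is unaffected by clipping, it also gives

$$\Delta(V+A)=-H(dA+B)+O(\delta_0A+\delta_0^3)\le-c_3(A+\delta_0^2),$$

with $c_3>0$ independent of $c_0$. After each such step $V+A\ge-c_0\delta_0$, by Step 1. These steps are therefore finite in number, and their total length is $O(c_0\delta_0)$. Fix $c_0$ so that this length is at most $c_1\delta_0/2$. The trajectory then reaches a state with $A<0$ within distance $c_1\delta_0/2$ of $X^0$.

At a state of $\mathcal D$ with $A<0$, we have $P_i=(1-d)A-B+O(\delta_0|A|+\delta_0^3)<0$. No agent is clipped, and

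$$\Delta A=H\big((1-2d)A-2B\big)+O(\delta_0|A|+\delta_0^3)\le-Hc_2\delta_0^2 .$$

By Step 1, each of these steps has length $O(\delta_0^2)$. For $\rho$ small, the trajectory is thus still in $\mathcal D$ after $\lceil4M/(Hc_2)\rceil$ of them. At that time $A<-4M\delta_0^2\le-M\delta^2$, contradicting Step 1.

**Step 3: trapped states without a holdout lie on a curve.** Let $\mathcal E$ be the set of trapped states with $V=0$, and put

$$c_*=\min\{c_0/2,\ (1-d)\kappa_{\min}c_0/4\}.$$

If a trapped state has $V\le c_*\delta$, then $A\ge c_0\delta/2$ by Step 2, and so $\kappa_iP_i\ge c_*\delta\ge v_i$ for every $i$. Therefore

$$X\text{ trapped and }V\le c_*\delta\quad\Longrightarrow\quad X^+\in\mathcal E .\tag{S7}$$

In particular, $\mathcal E$ is forward invariant. On $\mathcal E$ we have $c_0\delta/2\le m\le\delta$ and

$$m^+=(1-dH)m+O(\delta^2)\le(1-dH/2)\,m .$$

Every trajectory in $\mathcal E$ thus satisfies $|X^t|\le\rho_t$, for a sequence with $\sum_t\rho_t=O(\rho)$.

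Define the linear map

$$\ell(X)=\big(w_i/\kappa_i-w_N/\kappa_N\big)_{i<N}\in\mathbb R^{N-1}.$$

It vanishes on $\mathbf e$ and does not involve $v$. On the subspace $v=0$, the pair $(m,\ell)$ is a system of linear coordinates. By (S5), the difference $D^t$ of two trajectories in $\mathcal E$ satisfies

$$m(D^{t+1})=(1-dH)\,m(D^t)+O(\rho_t|D^t|),\qquad \ell(D^{t+1})=\ell(D^t)+O(\rho_t|D^t|).$$

Using the norm $|m|+|\ell|$, we obtain $|D^t|=O(|D^0|)$. Since $D^t\to0$, summing the second relation gives $|\ell(D^0)|=O(\rho|D^0|)$. For $\rho$ small this implies $|\ell(D^0)|\le|m(D^0)|$. Hence $\ell(\mathcal E)$ is a Lipschitz image of a subset of $\mathbb R$. As $N\ge3$, it is a null subset of $\mathbb R^{N-1}$.

**Step 4: almost no trapped trajectory meets $\mathcal E$.** This needs an argument, because clipping maps open sets into sets of lower dimension.

Fix $t$, and fix the list of agents clipped at each of the first $t$ steps. For trajectories in $U_\rho$ with this list, $X^t=\Psi(X^0)$. Here $\Psi$ is a composition of copies of the rational map (S5) with linear maps that set some of the $v_i$ to zero.

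The rational map $\Psi$ is regular at $0$ and fixes $0$. Moreover $\ell\circ D\Psi(0)=\ell$, because the derivative at $0$ of each factor preserves $\ell$. So some maximal minor of the Jacobian of $\ell\circ\Psi$ is a nonzero rational function, and $\ell\circ\Psi$ is a submersion outside a null set. Preimages of null sets under submersions are null. Therefore $(\ell\circ\Psi)^{-1}(\ell(\mathcal E))$ is null.

There are countably many choices of $t$ and of the list. Almost every trapped trajectory therefore avoids $\mathcal E$, which contains $0$. By (S7), such a trajectory has $V>c_*\delta>0$ at all times. $\square$

## S3. Proof of Theorem 2: escape above the threshold

The hypothesis says that $\gamma=(1-d)\kappa_{\min}-dH>0$. Let $\Lambda$ be the set of trapped states whose trajectories never meet $\mathcal E$. It is a forward invariant Borel set on which $V>c_*\delta>0$. By Sec. S2, it suffices to prove that $\Lambda$ is null.

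**Step 1: on $\Lambda$ we have $A=O(\delta^2)$.** The lower bound is Step 1 of Sec. S2. Suppose that $A>M'\delta^2$, with $M'$ large. Then every $P_i$ is positive, so no $v_i$ increases. Some agent $j$ has $v_j^+>0$, and for this agent $\Delta v_j=-\kappa_jP_j$. By (S4),

$$\Delta A\ge\kappa_jP_j-\sum_i\kappa_iQ_i-O(\delta^2)\ge\gamma A-O(\delta^2)\ge\gamma A/2 .$$

By (S6) this growth continues forever, which is impossible.

**Step 2: some holdout has been off the line for a long time.** Fix an integer $T$ with $\kappa_{\min}(1+\gamma/2)^{-T}\le\gamma/4$. By Step 1 and Lemma S1, $|\Delta X|=O(\delta^2)$ on $\Lambda$. For $\rho$ small, the state therefore moves by $O(T|X^t|^2)$ during the $T$ steps before time $t$. At time $t$ some agent $j$ has $v_j^t\ge c_*|X^t|/N$. For this agent,

$$v_j^{t'}>0\qquad\text{whenever }\max\{0,t-T\}\le t'\le t .\tag{S8}$$

**Step 3: if $X^0\in\Lambda$ and $s_0>0$, then $X^0+s_0\mathbf e$ is not trapped.** Suppose that it is trapped. Let $D^t$ be its trajectory minus that of $X^0$, with components $Dv_i^t$ and $Dw_i^t$. Define $s_{t+1}=s_t-m(D^t)$. We prove by induction that

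$$|D^t|\le2|\mathbf e|\,s_t,\qquad s_{t+1}\ge(1+\gamma/2)\,s_t .\tag{S9}$$

By (S5), the difference of the two updates at time $t'$, before clipping, is

$$D^{t'}+(s_{t'+1}-s_{t'})\,\mathbf e+O(\rho|D^{t'}|).$$

Assume (S9) at all times before $t$. The error terms from those times are bounded by a geometric series, and their sum is $O(\rho s_t)$, uniformly in $t$. Clipping replaces each difference in $v_i$ by a number between that difference and zero. Consequently

$$Dw_i^t=d\kappa_is_t+O(\rho s_t),\qquad -O(\rho s_t)\le Dv_i^t\le(1-d)\kappa_is_t+O(\rho s_t),$$

and the same bounds hold at earlier times. This gives the first half of (S9).

Now take the agent $j$ of (S8). During that window it is not clipped in the trajectory of $X^0$, and clipping in the other trajectory can only increase $Dv_j$. Setting $s_{t-T}=0$ when $t<T$, we obtain

$$Dv_j^t\ge(1-d)\kappa_j(s_t-s_{t-T})-O(\rho s_t).$$

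It follows that

$$\begin{aligned}s_{t+1}-s_t&=\sum_iDv_i^t-\sum_iDw_i^t\\&\ge\Big[(1-d)\kappa_{\min}\big(1-(1+\gamma/2)^{-T}\big)-dH-O(\rho)\Big]s_t\ \ge\ \frac\gamma2\,s_t\end{aligned}$$

for $\rho$ small. This completes the induction. But then $Dw_i^t\to\infty$, a contradiction.

Every line parallel to $\mathbf e$ thus meets $\Lambda$ in at most one point. By Fubini's theorem, $\Lambda$ is null. $\square$

## S4. Proof of Theorem 3: convergence below the threshold

The hypothesis and (2) give

$$\mu=dH-(1-d)\kappa_k\in(0,1).$$

Let $\mathcal F$ be the set of states with $v_i=0$ for all $i\ne k$ and with $S=\sum_{i\ne k}w_i>0$. For $i\neq k$ put $x_i=w_i/S$. We call $x$ the *shape*, and we set $\tau=\sum_{i\ne k}x_i^2$.

Steps 1 and 2 construct a reduced flow. Steps 3 and 4 show that the true dynamics follow it inside an invariant region. Step 5 gives the asymptotics, and Step 6 finds the cone.

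**Step 1: the reduced flow.** Let $\mathcal M\subset\mathcal F$ be the set on which $\sum_jz_j=\sum_jz_jy_j=0$. It is a smooth cone, parametrized by $(w_i)_{i\ne k}$ through

$$z_k=-S,\qquad y_k=d\tau S,\qquad v_k=d(1+\tau)S,\qquad w_k=v_k-S .\tag{S10}$$

Put $\psi_i=1-\tau+2x_i$ for $i\ne k$, put $\psi_k=0$, and let $\phi_i=1-d\psi_i$. Since $\tau\ge x_i^2$, we have $\psi_i\le2$, and so $\phi_i\ge1-2d>0$.

At a point of $\mathcal M$, consider any velocity along $\mathcal F$, written as $\dot v_k=-\kappa_kP_k$ and $\dot w_i=-\kappa_iQ_i$ for all $i$. Set

$$E=\kappa_kP_k-\sum_i\kappa_iQ_i,\qquad F=\sum_i\kappa_i\phi_iQ_i .$$

By (S10), the two sums that define $\mathcal M$ change at the rates

$$\begin{aligned}\sum_j\dot z_j&=E,\\ \sum_j(y_j\dot z_j+z_j\dot y_j)&=S\Big[-2d\sum_{i\ne k}\kappa_ix_iQ_i+d\tau\kappa_k(P_k-Q_k)+\kappa_k\big((1-d)P_k+dQ_k\big)\Big]\\&=S\big[(1-d+d\tau)E+F\big].\end{aligned}\tag{S11}$$

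Following (S3), define on $\mathcal M$

$$P_i^\circ=(1-d)(A^\circ+Kz_i)-(B^\circ+Ky_i),\qquad Q_i^\circ=d(A^\circ+Kz_i)+(B^\circ+Ky_i).$$

We choose the two numbers $A^\circ,B^\circ$ so that the corresponding velocity $f$ is tangent to $\mathcal M$, that is, so that $E=F=0$. This choice exists and is unique. Indeed, choosing $(A^\circ,B^\circ)$ is equivalent to choosing $(P_k^\circ,Q_k^\circ)$, and $Q_i^\circ-Q_k^\circ=dKS\psi_i$. The two equations therefore give

$$Q_i^\circ=dKS(\psi_i-\chi),\qquad \chi=\frac{\sum_i\kappa_i\phi_i\psi_i}{\sum_i\kappa_i\phi_i}\le2,\qquad \kappa_kP_k^\circ=\sum_i\kappa_iQ_i^\circ .$$

The functions $A^\circ,B^\circ,P_i^\circ,Q_i^\circ$ are smooth, and homogeneous of degree three.

Since $\phi_i=(1-d\chi)-d(\psi_i-\chi)$, the relation $\sum_i\kappa_i\phi_i(\psi_i-\chi)=0$ yields

$$\kappa_kP_k^\circ=\frac{d^2KS}{1-d\chi}\sum_i\kappa_i(\psi_i-\chi)^2>0 .\tag{S12}$$

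The inequality is strict because $\psi_k=0$ while $\sum_{i\ne k}x_i\psi_i=1+\tau$. For $i\ne k$,

$$P_i^\circ-P_k^\circ=KS\big[(1-2d)(1+x_i)+d(1+\tau)\big],$$

which is positive when $\tau\le1$. Fix $\tau_1>1$ so close to 1 that $d(1+\tau_1)<1$ and that this difference is positive whenever $\tau\le\tau_1$. The set of such shapes is compact, so on it $P_i^\circ\asymp S^3$ for every $i$.

**Step 2: the reduced flow is a gradient descent.** Give $\mathcal M$ the metric induced by $\|X\|^2=\sum_i(v_i^2+w_i^2)/\kappa_i$. For a tangent vector $X'$, whose components we mark with primes,

$$-\langle f,X'\rangle=\sum_i\big[(A^\circ+Kz_i)y_i'+(B^\circ+Ky_i)z_i'\big]=A^\circ\sum_iy_i'=A^\circ v_k' .$$

Thus $f=-A^\circ\nabla v_k$, where $v_k=\sum_iy_i$ on $\mathcal M$. By (S12), $v_k$ decreases along $f$, and so $A^\circ>0$.

Let $R=\log(\|X\|/v_k)$ on $\mathcal M$. It depends only on the shape, so $\langle X,\nabla R\rangle=0$. Also $\nabla R=X/\|X\|^2-\nabla v_k/v_k$. The derivative of $R$ along $f$ is therefore

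$$\dot R=A^\circ v_k\|\nabla R\|^2\ge0 ,\tag{S13}$$

which is homogeneous of degree two. Explicitly,

$$e^{2R}=\frac{\sum_{i\ne k}x_i^2/\kappa_i}{d^2(1+\tau)^2}+\frac1{\kappa_k}\Big[1+\Big(\frac1{d(1+\tau)}-1\Big)^2\Big].\tag{S14}$$

Let $\bar x$ be the shape that puts all its weight on a slowest agent other than $k$. It has $\tau=1$. At any shape with $\tau=\tau_1$, both terms of (S14) are smaller than at $\bar x$, because $\tau_1/(1+\tau_1)^2<1/4$ and $d(1+\tau_1)<1$. By Sard's theorem and compactness, we can choose $R_0$ and $\lambda_0>0$ with

$$\max_{\tau=\tau_1}R<R_0<R_0+\lambda_0<R(\bar x),$$

such that $R$ has no critical point in the set $\{\tau\le\tau_1,\ R_0\le R\le R_0+\lambda_0\}$. On that set $\dot R\asymp S^2$.

**Step 3: deviations from the reduced flow.** For $X\in\mathcal F\cap U_\rho$, let $X^\circ$ be the point of $\mathcal M$ with the same $(w_i)_{i\ne k}$. From now on $R$, $f$ and all quantities marked $\circ$ are evaluated at $X^\circ$. Define

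$$n=B^\circ-B,\qquad u=\mu(A-A^\circ)-(H+\kappa_k)n,\qquad g=|u|+|n| .$$

Assume, for a small $\lambda>0$, that

$$\tau\le\tau_1,\qquad|u|\le\lambda S,\qquad|n|\le\lambda S^2,\qquad S\le\lambda .\tag{S15}$$

The constants in this step do not depend on $\lambda$.

Solving (S2) for $z_k$ and then for $y_k$ gives $z_k=-S+O(g+S^2)$ and $y_k=d\tau S+O(g+|n|/S+S^2)$. Hence

$$|X-X^\circ|=O(|u|+|n|/S+S^2)=O(\lambda S),\qquad \delta\asymp S,\qquad\Gamma=O(g+S^3).\tag{S16}$$

We have $(1-d)(H+\kappa_k)+\mu=H$ and $d(H+\kappa_k)-\mu=\kappa_k$. With these identities, (S3) becomes

$$\begin{aligned}P_i&=P_i^\circ+\frac{(1-d)u+Hn}{\mu}+O(Sg+S^4),\\ Q_i&=Q_i^\circ+\frac{du+\kappa_kn}{\mu}+O(Sg+S^4).\end{aligned}\tag{S17}$$

Agent $k$ is not clipped, because $v_k\asymp S$ and the step has length $O(\lambda S)$. Suppose also that $P_i>0$ for all $i\ne k$, so that $X^+\in\mathcal F$. For the true step, (S17) gives

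$$E=-u+O(Sg+S^4),\qquad F=\frac{\sum_i\kappa_i\phi_i}{\mu}\,(du+\kappa_kn)+O(Sg+S^4).$$

Insert these in (S4), using (S11) at $X^\circ$. The total error in $\Delta B$ is

$$O\big(|X-X^\circ|\,\Gamma+S^2\Gamma+\Gamma^2\big)=O(\lambda Sg+S^5).$$

Also, $\Delta A^\circ$ and $\Delta B^\circ$ are $O(S^2\Gamma)$. We obtain

$$u^+=(1-\mu)u+O(Sg+S^4),$$

$$n^+=n-\frac{\beta\kappa_k\sum_i\kappa_i\phi_i}{\mu}\,Sn+O(S|u|+\lambda S|n|+S^5).$$

For $\lambda$ small we can absorb part of the errors into the coefficients:

$$u^+=\omega u+O(S|n|+S^4),\qquad n^+=(1-\nu S)\,n+O(S|u|+S^5).\tag{S18}$$

Here $\omega$ and $\nu$ depend on the state, with $0<\omega<1-\mu/2$ and $\nu_0\le\nu\le1/\nu_0$ for a constant $\nu_0>0$.

By (S17), each $\Delta w_i$ differs from the corresponding component of $f$ by $O(g+S^4)$. Taylor's formula and homogeneity then give

$$\Delta R=\dot R+O(g/S+S^3),\qquad\Delta\log v_k^\circ=-\Omega+O(g/S+S^3),\tag{S19}$$

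where $\Omega=\kappa_kP_k^\circ/v_k^\circ\asymp S^2$.

**Step 4: an invariant region.** Fix $\sigma\in(0,1]$ such that $\mu P_i^\circ\ge2H\sigma S^3$ for all $i$ whenever $\tau\le\tau_1$. We then choose, in this order, $L\ge1$ large, $L'$ large, $\lambda$ small with $L'\lambda\le\lambda_0/2$, and $S_0$ small. Constants denoted $C'$ may depend on $\sigma$, $L$ and $L'$. Put

$$\Theta=\frac{L|u|}{S}+\frac{|n|}{S^2},\qquad J=R-L'\Theta,\qquad I_\pm=\log v_k^\circ\pm L'\Theta,$$

$$h=n+\sigma S^3,\qquad\tilde h=n+2\sigma S^3 .$$

Let $\mathcal T$ be the set of states in $\mathcal F\cap U_\rho$ such that

$$\tau<\tau_1,\qquad\Theta<\lambda,\qquad J>R_0,\qquad I_+<\log S_0,\tag{S20}$$

$$h>LS|u|,\qquad u>-\tfrac12H\tilde h .\tag{S21}$$

On $\mathcal T$ we have $S\le S_0/d$. So (S15) holds, and $X^+\in U_\rho$. We show that $X^+\in\mathcal T$.

*The other agents stay on the line.* Since $h>0$, both $|n|$ and $\sigma S^3$ are at most $\tilde h$. By (S17) and (S21),

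$$\mu P_i\ge H\tilde h+(1-d)u-C'S(|u|+\tilde h)>0$$

for $S_0$ small. Thus (S18) and (S19) apply.

*The conditions (S21) persist.* We have $\Delta(S^3)=O(S^2g+S^5)$, $|n|\le h+S^3$ and $S|u|<h/L$. Hence (S18) gives

$$h^+=(1-\nu S)h+\nu\sigma S^4+O(h/L+S^2h+S^5)\ge(1-\mu/8)\,h+\tfrac12\nu_0\sigma S^4 .$$

Since $S^+/S=1+O(\lambda)$, it also gives

$$LS^+|u^+|\le(1-\mu/4)\,h+C'S^5<h^+ .$$

Moreover $\tilde h^+\ge(1-\mu/8)\tilde h$, and so

$$u^+\ge-\tfrac12(1-\mu/2)H\tilde h-C'S\tilde h>-\tfrac12H\tilde h^+ .$$

*The deviations stay small.* For $L$ large and $S_0$ small, (S18) gives

$$\frac{L|u^+|}{S}+\frac{|n^+|}{S^2}\le\Theta-\frac{3\nu_0}{4}\,\frac gS+C'S^3 .$$

Replacing $S$ by $S^+$ multiplies the left side by $1+O(g/S+S^2)$. We have $\Theta<\lambda$, and $S^2\Theta\le g$ once $LS\le1$. Therefore

$$\Delta\Theta\le-\frac{\nu_0}2\,\frac gS+C'S^3\le-\frac{\nu_0}{2}\,S\Theta+C'S^3 .\tag{S22}$$

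For $S_0$ small this implies $\Theta^+<\lambda$.

*The size and the shape stay in range.* Take $L'$ so large that $L'\nu_0/2$ exceeds the constants in (S19). Combining (S19) with (S22) cancels the terms in $g/S$:

$$\Delta J\ge\dot R-C'S^3,\qquad\Delta I_+\le-\Omega+C'S^3,\qquad\Delta I_-\ge-\Omega-C'S^3 .\tag{S23}$$

Thus $I_+$ decreases. If $R\le R_0+\lambda_0$, then $\dot R\asymp S^2$ by Step 2, and $J$ increases. Otherwise $J\ge R_0+\lambda_0/2$, and $\Delta J\ge-C'S^3$. In both cases $J^+>R_0$.

Finally, the compact set of shapes with $\tau\le\tau_1$ and $R\ge R_0$ is at a positive distance from $\{\tau=\tau_1\}$. The shape moves by $O(\lambda)$ in one step, so $\tau^+<\tau_1$. This proves that $\mathcal T$ is forward invariant.

**Step 5: asymptotics in the invariant region.** By (S10) and (S16), every state in $\mathcal T$ has $v_k>0$ and $w_k<0$. This is (a).

On $\mathcal T$ we have $e^{I_\pm}\asymp S\asymp|X|$. By (S23), $e^{-2I_+}$ increases in each step by at least a positive constant, and $e^{-2I_-}$ increases by at most a constant. This is (b).

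In particular $S\to0$, the series $\sum_tS$ and $\sum_tS^2$ diverge, and $\sum_tS^3$ converges. It follows from (S22) that $\Theta\to0$, and then from (S16) that $|X-X^\circ|=o(S)$. The relations in (c) hold exactly on $\mathcal M$, by (S10), so (c) follows.

For (d), suppose that every $\kappa_i$ equals $\kappa$. By (S23), $J$ converges and $\sum_t\dot R<\infty$. Hence $R$ converges, and by (S13) a subsequence of shapes tends to a critical point of $R$. In this case (S14) reduces to

$$\kappa e^{2R}=2+\frac{1-2d}{d^2(1+\tau)} .$$

The only critical point is the uniform shape $x_i=1/(N-1)$, which is also the unique maximizer. The shape therefore converges to it.

At the uniform shape, $\psi_i=1+\tau=N/(N-1)$ for $i\ne k$, and $\chi=(1-d(1+\tau))/(1-d)$. This gives $\sum_i(\psi_i-\chi)=\theta^*(1+\tau)$, and so $\Omega=\kappa\theta^*K$.

Since $\Theta\to0$ and $\Omega/(v_k^\circ)^2$ converges, the last two inequalities of (S23), applied to $e^{-2I_\pm}$ as before, give $\Omega\sim1/(2t)$. Substituting $\kappa=b\beta\eta/N$ and $K=\beta^2\sum_jz_j^2$ proves (d).

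**Step 6: an open cone enters the region in one step.** Choose small numbers $m_0,n_0$ with $0<L\mu m_0<n_0<\lambda/2$. Start from the point of $\mathcal M$ with shape $\bar x$ and $S=1$. Adjust its coordinates $z_k$ and $y_k$ to obtain a vector $Y$ with

$$m(Y)=m_0,\qquad\beta\sum_jz_jy_j=-n_0,\qquad v_k>0 .$$

At the state $sY$, as $s\to0$, we have $u/S\to\mu m_0$ and $n/S^2\to n_0$. Conditions (S20) and (S21) therefore hold for small $s$. By continuity of these limits, they also hold at $sY'$, uniformly for all $Y'$ near $Y$ that have $v_i=0$ for $i\ne k$.

Let $\mathbf e_k$ be the vector $\mathbf e$ with its components $v_i$, $i\ne k$, set to zero. Then $m(\mathbf e_k)=\mu$. Put

$$Z=Y+\frac{m_0}{1-\mu}\,\mathbf e_k,\qquad\text{so that}\qquad m(Z)=\frac{m_0}{1-\mu}>0,\qquad Z-m(Z)\,\mathbf e_k=Y .$$

Consider the vectors $Z'$ in a small ball around $Z$ that have every $v_i>0$. They form a nonempty open subset of $\mathbb R^{2N}$. By (S5), for small $s$, one step from $sZ'$ clips exactly the agents $i\ne k$, and it leads to a state $sY'$ with $Y'$ near $Y$. That state lies in $\mathcal T$, and its size is comparable to $|sZ'|$.

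Let $\mathcal C$ be the cone generated by these vectors $Z'$. Every sufficiently small state of $\mathcal C$ enters $\mathcal T$ at time 1, and Step 5 applies from then on. $\square$
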